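\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ep}{\varepsilon}
\newcommand{\Zb}{\overline{Z}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{\bf Worst-Case Coverage in Multistage Estimation of Bounded-Variable Means}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how far the confidence guarantee of Chen's multistage stopping rules for the mean of a variable in $[0,1]$ can be improved. With threshold $L$ and $s$ stages, the known bound on the error probability is $2se^{-L}$. We first remove the factor $s$ for absolute, relative and mixed margins of error. We then find the worst error probability over all sizes of the margin, all distributions and all schedules of stages, up to a factor tending to one as $L\to\infty$. It is a constant multiple of the normal approximation. For schedules fixed in advance, the constant is $\Phi(\sqrt{2/\pi})+\frac12e^{-1/\pi}\approx1.151$ for absolute error, where two stages suffice to attain it, and about $1.034$ for relative error. It is $(1+\sqrt2)/2$ if group sizes may depend on the data. Consequently, the largest uniformly valid coverage tuning parameter at confidence $1-\delta$ is asymptotic, as $\delta\to0$, to an explicit multiple of $\sqrt{\ln(1/\delta)}$.
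\end{abstract}

\section{Introduction}

Suppose that the mean $\mu$ of a random variable $Z\in[0,1]$ must be estimated within a given margin, with probability at least $1-\delta$. The number of samples needed depends on $\mu$, so it is natural to sample in stages and stop once the data show that enough have been taken. Chen \cite{Chen08} derived simple rules of this kind from an inequality of Massart \cite{Massart}, for absolute, relative and mixed margins. The sample sizes that these rules demand are proportional to
\[
L=\ln\frac1{\zeta\delta},
\]
where $\zeta$ is called the coverage tuning parameter. A union bound over the $s$ stages bounds the error probability by $2se^{-L}$, so that $\zeta=1/(2s)$ is safe. The efficiency of the method depends on how much larger $\zeta$ can be.

For a Bernoulli variable and one given design, $\zeta$ can be tuned by exact computation \cite{ChenNF,ChenChen,Frey}. Such a computation does not cover other distributions on $[0,1]$, and the analytic guarantees in \cite{ChenNF,ChenChen} still contain the factor $s$. Those two papers also study the limiting coverage as the margin shrinks. The limits are expressed by normal probabilities, and the interaction of two adjacent stages is already visible in \cite{ChenNF}. However, they are taken at a fixed parameter value and give no uniform guarantee. Stopping rules built on confidence sequences \cite{Mnih,Howard21,KZ} allow any number of stages at the price of an iterated logarithm. Inverse sampling \cite{DKLR,ChenInv} avoids that price by using a single straight boundary. For a fixed sample size, the gap between exponential bounds and normal tails is well understood \cite{Talagrand}, and there are now valid intervals of asymptotically normal width \cite{AM,Ming,MR}. To our knowledge, the worst-case error of the multistage rules has not been determined, even in order of magnitude.

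We show that this error is at most $2e^{-L}$ for every $L$ and every number of stages, and that as $L\to\infty$ it equals
\[
(\kappa+o(1))\,\frac{e^{-L}}{\sqrt{\pi L}} .
\]
Here the supremum over margins, distributions and schedules is taken before the limit. The normal approximation corresponds to $\kappa=1$. The true constants are as follows.
\begin{center}
\begin{tabular}{lcc}
\hline
Sample sizes & Absolute error & Relative error\\
\hline
fixed in advance, ratios at least $1+\rho$ ($\rho>0$ fixed) & $1$ & $1$\\
fixed in advance, arbitrary & $1.151\ldots$ & $1.033\ldots$\\
each chosen at the preceding stage & $(1+\sqrt2)/2$ & $(1+\sqrt2)/2$\\
any stopping time that the rule permits & $2$ & $2$\\
\hline
\end{tabular}
\end{center}
The reason is that, near the sample paths which produce errors, the rule passes from ``continue'' to ``stop'' within a very short range of sample sizes. All stages inside this range act as one stage, and only the first stage after it can add to the error.

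The proofs use several known ideas. Covering a curved boundary by one likelihood-ratio martingale is a standard device; see \cite{Howard20}. Combining exponential tilting with a normal approximation goes back to Cram\'er and to \cite{BR}, and is the method of \cite{Talagrand}. Constants given by the expected exponential of a maximum are familiar from \cite{Pickands,Siegmund}. Choosing a second sample size to maximize the conditional error is the idea of Proschan and Hunsberger \cite{PH}, who applied it to tests of a normal mean.

Section 2 describes the sampling schemes and removes the factor $s$. Section 3 treats sample sizes fixed in advance, and Section 4 treats sample sizes that depend on the data. Section 5 gives the largest tuning parameter, together with two examples showing that our assumptions on the margin and on the rule matter. Section 6 concludes. The proofs are in the Appendices.

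We use the following notation. The variables $Z_1,Z_2,\ldots$ are i.i.d.\ copies of $Z\in[0,1]$, with mean $\mu\in(0,1)$ and variance $\sigma^2$. We put $S_n=\sum_{i\le n}Z_i$ and $\Zb_n=S_n/n$. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $Q=1-\Phi$. We write $V(x)=x(1-x)$. Throughout, $z=\sqrt{2L}$, so that $2Q(z)\sim e^{-L}/\sqrt{\pi L}$ as $L\to\infty$.

\section{Multistage Sampling Schemes}

\subsection{Margins of Error and the Stopping Condition}

A \emph{margin} is a continuous function $r:(0,1)\to(0,\infty)$. An estimate $y$ is in error if $|y-\mu|\ge r(\mu)$. We call $r$ \emph{regular} if
\[
\frac{r(x)}{x}\ \text{is nonincreasing}\qquad\text{and}\qquad\frac{r(x)}{1-x}\ \text{is nondecreasing}.
\]
Positive concave functions are regular, and so is the maximum of two regular margins. In particular, the absolute margin $\ep$, the relative margin $\ep x$ and the mixed margin $\max\{\ep_a,\ep_rx\}$ are regular.

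For $y\in[0,1]$ and $x\in(0,1)$, define
\[
I(y,x)=\frac{(y-x)^2}{2V\!\left(\frac{2x+y}3\right)},\qquad
\Lambda(y)=\inf\{I(y,x):x\in(0,1),\ |y-x|\ge r(x)\},
\]
with $\inf\emptyset=\infty$. The function $-I$ is denoted by $\mathcal M$ in \cite{Chen08}. Given $L>0$, put $N(y)=L/\Lambda(y)$. We say that a sample size $n\ge1$ is \emph{permitted} if
\begin{equation}\label{rule}
n\ge N(\Zb_n).
\end{equation}
For the absolute margin with $0<\ep<\frac12$, and for the relative margin with $0<\ep<1$, we have respectively
\begin{align}
N(y)&=\frac{2L}{\ep^2}\left[\frac14-\left(\left|y-\frac12\right|-\frac{2\ep}3\right)^2\right],\label{Nabs}\\
N(y)&=\frac{2L}{\ep^2}\left(1+\frac\ep3\right)\left(\frac{1+\ep}{y}-1-\frac\ep3\right);\label{Nrel}
\end{align}
see Lemmas 2, 3 and 6 of \cite{Chen08}. Formula (\ref{Nabs}) gives the rule of Theorems 1 and 9 of that paper. Formula (\ref{Nrel}) gives the rule of its Theorems 3 and 4, with a threshold that does not vary with the stage. The mixed margin gives the rule of its Theorem 11 for the range $[0,1]$. The schemes of its Theorems 2 and 10 also stop only at permitted sample sizes.

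Since $I(y,x)\ge2(y-x)^2$, the function $N$ is bounded near $\mu$. Hence, almost surely, all large $n$ are permitted. A \emph{scheme} is an almost surely finite stopping time $\n$ whose value is permitted, and its estimate is $\Zb_\n$. We consider four classes of schemes.
\begin{itemize}
\item $\cS_{\rm pre}$: integers $n_1<n_2<\cdots$ are fixed in advance, and $\n$ is the first permitted one.
\item $\cS_\rho$: the schemes of $\cS_{\rm pre}$ with $n_{\ell+1}\ge(1+\rho)n_\ell$ for all $\ell$.
\item $\cS_{\rm ad}$: as for $\cS_{\rm pre}$, except that $n_{\ell+1}$ may be any measurable function of $Z_1,\ldots,Z_{n_\ell}$.
\item $\cS_{\rm all}$: all schemes.
\end{itemize}
A finite schedule whose last size is always permitted is included by extending it. For a family $\cR$ of margins and a class $\cS$, the worst-case error is
\[
W(L;\cR,\cS)=\sup\Pr\{|\Zb_\n-\mu|\ge r(\mu)\},
\]
where the supremum is over $r\in\cR$, $\n\in\cS$ and all distributions on $[0,1]$ with mean in $(0,1)$. We write $\cR_{\rm abs}$ and $\cR_{\rm rel}$ for the families of margins in (\ref{Nabs}) and (\ref{Nrel}).

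\subsection{A Bound for Any Number of Stages}

Our first result is nonasymptotic.

\begin{theorem}\label{T1}
For every regular margin $r$, every $L>0$ and every distribution on $[0,1]$ with mean $\mu\in(0,1)$,
\[
\Pr\{\text{some permitted $n$ has }|\Zb_n-\mu|\ge r(\mu)\}\le2e^{-L}.
\]
\end{theorem}

Thus $L=\ln(2/\delta)$ guarantees confidence $1-\delta$ for all the schemes of \cite{Chen08} listed above. In Theorem 4 of that paper, the threshold need not grow with the stage. For example, take $\ep=0.01$, $\delta=0.05$ and $\rho=0.1$ in its Theorem 1. The analytic condition given there requires $L>\ln1600$, whereas $L=\ln40$ suffices, which halves $N(y)$ for every $y$.

The factor $2$ cannot be replaced, for all $L$, by any number below $e^{9/16}\approx1.755$. Indeed, take a fair coin, $L<9/16$, and an absolute margin close to $\frac12$. Then $n=1$ is permitted and the estimate is always in error. For large $L$, much more can be said.

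\section{Sample Sizes Fixed in Advance}

The constants of this section are expressed through the function
\[
H(u)=\Phi(u)+\tfrac12e^{-u^2/2},\qquad u\in[0,\infty].
\]
It satisfies $H(0)=H(\infty)=1$ and attains its maximum at $u=\sqrt{2/\pi}$.

\subsection{Control of Absolute and Mixed Errors}

\begin{theorem}\label{T2}
Let $\cR$ be a family of regular margins that contains $\cR_{\rm abs}$. Then
\[
\lim_{L\to\infty}\frac{W(L;\cR,\cS_{\rm pre})}{2Q(z)}=\Phi\left(\sqrt{2/\pi}\right)+\frac12e^{-1/\pi}=1.151\ldots
\]
The limit is attained by two-stage schemes with absolute margins, applied to a fair coin.
\end{theorem}

In the extremal example the second sample size is about $1+1/(\pi L)$ times the first. Asymptotically, no number of further stages and no other distribution produces a larger error.

\subsection{Control of Relative Error}

For a relative margin, $N$ is decreasing. A second stage then raises the probability of overestimation but lowers that of underestimation, and the balance depends on the skewness of $Z$.

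\begin{theorem}\label{T3}
We have
\[
\lim_{L\to\infty}\frac{W(L;\cR_{\rm rel},\cS_{\rm pre})}{2Q(z)}=\frac12\max_{u\ge0}\left[H(u)+e^{-u^2/3}\right]=1.033\ldots
\]
The limit is approached by Bernoulli variables with mean close to one.
\end{theorem}

\subsection{Geometrically Increasing Sample Sizes}

The excess over the normal approximation comes from closely spaced stages. It disappears if the ratios of consecutive sample sizes stay away from one.

\begin{theorem}\label{T4}
Let $\rho>0$ be fixed, and let $\cR$ be a family of regular margins that contains $\cR_{\rm abs}$ or $\cR_{\rm rel}$. Then $W(L;\cR,\cS_\rho)\ge2Q(z)$ for every $L>0$, and
\[
\lim_{L\to\infty}\frac{W(L;\cR,\cS_\rho)}{2Q(z)}=1 .
\]
\end{theorem}

\section{Sample Sizes Depending on the Data}

An experimenter may wish to choose each group size after seeing the earlier groups, or to go on sampling although the rule permits a stop. Each freedom costs a constant factor.

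\begin{theorem}\label{T5}
Let $\cR$ be a family of regular margins that contains $\cR_{\rm abs}$ or $\cR_{\rm rel}$. Then
\[
\lim_{L\to\infty}\frac{W(L;\cR,\cS_{\rm ad})}{2Q(z)}=\frac{1+\sqrt2}2,\qquad
\lim_{L\to\infty}\frac{W(L;\cR,\cS_{\rm all})}{2Q(z)}=2 .
\]
\end{theorem}

The upper bound for $\cS_{\rm all}$ applies in particular to multistage inverse sampling, as in Theorem 3 of \cite{Chen08}.

\section{The Largest Coverage Tuning Parameter}

For given $\cR$ and $\cS$, define
\[
\zeta^*(\delta)=\sup\left\{\zeta\in(0,1/\delta):W\left(\ln\tfrac1{\zeta\delta};\cR,\cS\right)\le\delta\right\}.
\]

\begin{theorem}\label{T6}
Let $(\cR,\cS)$ be any pair covered by Theorems \ref{T2}--\ref{T5}, and let $\kappa$ be the corresponding limit. Then, as $\delta\to0$,
\[
\zeta^*(\delta)\sim\frac1\kappa\sqrt{\pi\ln\frac1\delta}.
\]
Equivalently, the infimum of the valid thresholds $L$ is $\frac12z_\delta^2+\ln\kappa+o(1)$, where $2Q(z_\delta)=\delta$.
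\end{theorem}

We end with two examples. The first is the mixed criterion for a variable of either sign, rescaled to $[0,1]$. It shows that the number of stages cannot be ignored for a general range $[a,b]$ in Theorem 11 of \cite{Chen08}. The mechanism is that of repeated significance tests \cite{AMR}. The second concerns the family of rules in \cite{ChenChen}, where the coefficient $\frac23$ in (\ref{Nabs}) is a design parameter.

\begin{theorem}\label{T7}
{\rm(i)} Fix $L>0$ and $\ep_r\in(0,1)$, and let $r(x)=\max\{\ep_a,\ep_r|x-\frac12|\}$. For a fair coin, the error probability of the scheme with $n_\ell=\ell$ tends to one as $\ep_a\to0$.

{\rm(ii)} Replace $2\ep/3$ in (\ref{Nabs}) by $\vartheta\ep$, where $\vartheta\in[0,1]$ lies outside $[2/3,1/\sqrt2]$. Then there are $\ep\in(0,\frac12)$, a Bernoulli distribution and $c<1$ such that, for all large $L$, some two-stage scheme has error probability at least $e^{-cL}$.
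\end{theorem}

\section{Conclusion}

For regular margins, the stopping rules derived from Massart's inequality need no correction for the number of stages. The value $\zeta=\frac12$ is always valid, and at high confidence the best threshold exceeds that of the normal approximation by $\ln\kappa+o(1)$. The lower bounds concern these rules with the sample mean as estimate; they do not restrict other methods, such as those that estimate the variance. We have not obtained explicit rates in the limits of Theorems \ref{T2}--\ref{T6}, so the guarantee to use at a given $\delta$ is Theorem \ref{T1}.

\appendix

\section{Preliminary Results}

We use Donsker's theorem and two standard inequalities. Ville's inequality says that a nonnegative supermartingale started at $1$ ever reaches $K$ with probability at most $1/K$. The Berry--Esseen inequality implies that, for a sum of $k$ i.i.d.\ variables in $[0,1]$ with variance $\sigma^2>0$, the probability of any interval differs from its normal approximation by at most $C/(\sigma\sqrt k)$, where $C$ is an absolute constant.

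Given $r$ and $\mu$, we write
\[
v=V(\mu),\qquad d=r(\mu),\qquad h=d/v,\qquad q=\mu+d .
\]
Note that $\sigma^2\le v$. An \emph{upper-error time} is a permitted $n$ with $\Zb_n\ge q$. Replacing $Z$ by $1-Z$ and $r(x)$ by $r(1-x)$ preserves regularity, the permitted sample sizes, and $v,d,h,\sigma$. So every general statement about upper errors has a mirror image for lower errors. Let
\[
D(y,x)=y\ln\frac yx+(1-y)\ln\frac{1-y}{1-x}=\int_x^y\frac{y-t}{V(t)}\,dt,
\]
with $0\ln0=0$. Massart's inequality is $D\ge I$. We need to know the size of the gap.

\begin{lemma}\label{L1}
Let $x\in(0,1)$, $y\in[0,1]$, $m=(2x+y)/3$ and $\beta=|y-x|/V(m)$. Then $D(y,x)\ge(1+\beta^2/216)\,I(y,x)$. If $\beta\le\frac12$, then $D(y,x)=(1+O(\beta^2))\,I(y,x)$.
\end{lemma}

\begin{proof}
Let $X=x+(y-x)U$, where $U$ has density $2(1-t)$ on $[0,1]$. Then $X$ has mean $m$ and variance $(y-x)^2/18$, and
\[
D(y,x)=\frac{(y-x)^2}2\,\E\left[\frac1X+\frac1{1-X}\right],\qquad
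\E\frac1X=\frac1m+\E\frac{(X-m)^2}{m^2X}.
\]
The same identity holds for $1-X$. Now $X\le3m$, $1-X\le3(1-m)$, and $m^{-3}+(1-m)^{-3}$ lies between $\frac14V(m)^{-3}$ and $V(m)^{-3}$. This gives the first claim. If $\beta\le\frac12$, then also $X\ge m/2$ and $1-X\ge(1-m)/2$, which gives the second.
\end{proof}

\begin{lemma}\label{L2}
Let $r$ be regular and $h\le1/12$. Then $\ln N$ is finite and $(12/v)$-Lipschitz on $\mathcal Y=[\mu-v/4,\mu+v/4]$. Moreover, $N(\mu)$ and $N(\mu\pm d)$ are all of the form $(1+O(h))z^2/(h^2v)$, with an absolute implied constant.
\end{lemma}

\begin{proof}
For $x<x'$, regularity gives $(1-x')/(1-x)\le r(x')/r(x)\le x'/x$, and so $|\ln r(x')-\ln r(x)|\le\int_x^{x'}dt/V(t)$. On $\mathcal X=[\mu-v/2,\mu+v/2]$ we have $V\ge v/2$. Hence $\ln r$ and $\ln V$ are $(2/v)$-Lipschitz on $\mathcal X$. It follows that on $\mathcal X$ we have $r\le3d\le v/4$, and that $r$ is Lipschitz there with constant $6h\le\frac12$.

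Therefore, for $y\in\mathcal Y$, the equations $x+r(x)=y$ and $x-r(x)=y$ have unique solutions $x_-(y)$ and $x_+(y)$ in $\mathcal X$, and these are $2$-Lipschitz in $y$. They are the points nearest to $y$, on either side, at which $|y-x|\ge r(x)$. With $m=(2x+y)/3$,
\[
I(y,x)=\frac98\left[\frac{y^2}m+\frac{(1-y)^2}{1-m}-1\right],
\]
which is convex in $x$ and minimal at $x=y$. Thus
\[
\Lambda(y)=\min_\pm\frac{r(x_\pm(y))^2}{2V\big((2x_\pm(y)+y)/3\big)} .
\]
The logarithm of each expression is Lipschitz with constant at most $8/v+10/(3v)<12/v$. Since $|x_\pm(\mu)-\mu|\le3d$, we get $\Lambda(\mu)=(1+O(h))d^2/(2v)$. The Lipschitz bound extends this estimate to $\mu\pm d$.
\end{proof}

\section{Proof of Theorem \ref{T1}}

If $q>1$, there is no upper-error time. For $q\le1$ and $y\in[q,1]$, define
\[
T(y)=y\ln\frac q\mu+(1-y)\ln\frac{1-q}{1-\mu}=\int_\mu^q\frac{y-t}{V(t)}\,dt .
\]
Theorem \ref{T1} follows from the next lemma and its mirror image.

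\begin{lemma}\label{L3}
Let $r$ be regular, and put $L^+=(1+\min\{h,1\}^2/7776)L$. Every upper-error time $n$ satisfies $nT(\Zb_n)\ge L^+$. The probability that an upper-error time exists is at most $e^{-L^+}$.
\end{lemma}

\begin{proof}
Let $n$ be an upper-error time and $y=\Zb_n$. We claim that $x+r(x)=y$ for some $x\in[\mu,y)$. If $y<1$, this follows from the intermediate value theorem. If $y=1$ and no such $x$ exists, then $x+r(x)<1$ on $[\mu,1)$. Letting $x\to1$ gives $\Lambda(1)=0$, so $n$ is not permitted, a contradiction. For this $x$ we have $nI(y,x)\ge L$.

The function $g(t)=(y-t)/(1-t)$ is nonnegative and nonincreasing on $(0,y)$. Integrating on the logarithmic scale,
\[
T(y)=\ln\frac q\mu\int_0^1g(\mu^{1-a}q^a)\,da,\qquad
D(y,x)=\ln\frac yx\int_0^1g(x^{1-a}y^a)\,da .
\]
Since $\mu\le x$ and $q\le y$, the first integral is at least the second. Lemma \ref{L1} now gives
\[
T(y)\ge R\left(1+\frac{\beta^2}{216}\right)I(y,x),\qquad R=\frac{\ln(q/\mu)}{\ln(y/x)} .
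\]
Here $R\ge1$, because $r(x)/x\le r(\mu)/\mu$. For the first claim it is enough to show that $R\ge2$ or $\beta\ge\min\{h,1\}/6$.

If $\mu\ge\frac12$, then $\beta\ge r(x)/(1-x)\ge d/(1-\mu)\ge h/2$. If $\mu<\frac12$, then $q/\mu\ge1+h/2$. In this case $R<2$ implies
\[
\beta\ge1-\frac xy\ge1-(1+h/2)^{-1/2}\ge\frac{\min\{h,1\}}6 .
\]
This proves the first claim.

Finally, $\prod_{i\le n}\big[Z_i\frac q\mu+(1-Z_i)\frac{1-q}{1-\mu}\big]$ is a nonnegative martingale with mean one. By the weighted inequality of arithmetic and geometric means, it is at least $e^{nT(\Zb_n)}$ at every upper-error time. Ville's inequality completes the proof.
\end{proof}

\section{Localization of the Errors}\label{loc}

In this appendix we consider an arbitrary sequence of regular margins and distributions along which $z\to\infty$. All limits are taken along this sequence, and all inequalities are meant for large $z$. To bound a supremum asymptotically, it is enough to prove the bound along a subsequence of every such sequence, so we pass to subsequences freely. An event is \emph{negligible} if its probability is $o(Q(z))$. A bound $\exp(-L-cz^{c'})$ with constants $c,c'>0$ is sufficient for this.

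If $h>z^{-3/4}$, then errors of both signs are negligible by Lemma \ref{L3}. We therefore assume
\begin{equation}\label{small}
h\le z^{-3/4}.
\end{equation}
Put
\[
n^*=N(q)=(1+O(h))\frac{z^2}{h^2v},\qquad\Delta=\frac{h^{-3/2}}v,\qquad
n_-=\lfloor n^*-\Delta\rfloor,\qquad n_+=\lceil n^*+\Delta\rceil .
\]
Then $\Delta/n^*\to0$. Let $\psi(t)=\ln\E e^{t(Z-\mu)}$. For $t\ge0$, the density $e^{tZ}/\E e^{tZ}$ lies in $[e^{-t},e^t]$, and $\psi''(t)$ is the variance under the tilted distribution. Therefore
\begin{equation}\label{psi}
e^{-t}\sigma^2\le\psi''(t)\le e^t\sigma^2 .
\end{equation}

\begin{lemma}\label{L4}
Outside a negligible event, every upper-error time $n$ satisfies
\[
n\ge0.9\,n^*,\qquad S_n-nq\ge v(n^*-n)/14 .
\]
If $\sigma^2\le v/2$, the existence of an upper-error time is negligible.
\end{lemma}

\begin{proof}
Let $a=1/120$. Since $V\ge v/2$ on $[\mu,q]$, we have $T(y)\le2h(y-\mu)$. By Lemma \ref{L3}, an upper-error time satisfies $S_n-n\mu\ge L/(2h)$. If also $\Zb_n\ge\mu+av$, then
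\[
S_n-n\mu\ge\frac L{4h}+\frac{avn}2 .
\]
By (\ref{psi}), $\exp\{\frac a2(S_n-n\mu)-\frac{a^2}4vn\}$ is a supermartingale. So the last display holds for some $n$ with probability at most $e^{-aL/(8h)}$, which is negligible.

At any other upper-error time, $q\le\Zb_n<\mu+av$. Lemma \ref{L2} gives
\[
n\ge N(\Zb_n)\ge n^*\big(1-12(\Zb_n-q)/v\big)\ge0.9\,n^* .
\]
For $n<n^*$ it follows that $S_n-nq\ge nv(n^*-n)/(12n^*)\ge v(n^*-n)/14$. For $n\ge n^*$ this inequality is trivial.

If $\sigma^2\le v/2$, then $\psi(h)-hd\le-0.7h^2v$ by (\ref{psi}). Hence $\exp\{h(S_n-nq)+0.7h^2vn\}$ is a supermartingale. At an upper-error time $n\ge0.9n^*$ it is at least $e^{(1.26+o(1))L}$. Apply Ville's inequality.
\end{proof}

From now on we also assume $\sigma^2>v/2$. By (\ref{psi}), the equation $\psi'(\theta)=d$ has a solution $\theta=(1+O(h))d/\sigma^2$, which lies in $[h/2,3h]$. Define
\[
J=\theta d-\psi(\theta),\qquad\xi_n=\theta(S_n-nq).
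\]
Then $\theta d=(1+O(h))\theta^2\sigma^2$ and $J=(1+O(h))\theta^2\sigma^2/2=O(h^2v)$. By convexity, the moment generating function of $Z$ is at most that of a Bernoulli variable with mean $\mu$. Hence $J\ge D(q,\mu)\ge I(q,\mu)\ge\Lambda(q)$. We record that
\begin{equation}\label{J}
n^*J\ge L,\qquad n^*J=(1+O(h))\frac{Lv}{\sigma^2},\qquad(n_+-n_-)J=O(h^{1/2}).
\end{equation}
For each fixed $\gamma\in(0,2)$ we have $\psi(\gamma\theta)\le\gamma\theta d$, so $e^{\gamma\xi_n}$ is a supermartingale and
\begin{equation}\label{climb}
\Pr\{\xi_k\ge a\text{ for some }k\ge0\}\le e^{-\gamma a}\qquad(a\ge0).
\end{equation}
Let $\widetilde\E$ denote expectation when the distribution of each $Z_i$ is tilted by $e^{\theta Z_i}$. Under the tilted law, $\xi_n$ has mean zero. For a stopping time $\tau$ and an event $A\subseteq\{\tau<\infty\}$ determined at time $\tau$,
\begin{equation}\label{tilt}
\Pr(A)=\widetilde\E\left[e^{-\xi_\tau-\tau J};A\right].
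\end{equation}
In particular, for every real $m>0$,
\begin{equation}\label{after}
\Pr\{\xi_n\ge0\text{ for some }n\ge m\}\le e^{-mJ}.
\end{equation}

\begin{lemma}\label{L5}
{\rm(i)} The existence of an upper-error time $n\le n_-$ is negligible.

{\rm(ii)} For every finite stopping time $\tau\ge n^*$ and every $K>0$,
\[
\Pr\{|\xi_\tau|\ge K,\ \xi_n\ge0\text{ for some }n\ge\tau\}\le e^{-L-K/2}.
\]

{\rm(iii)} For finite stopping times $\tau\ge n_+$, the event that $\tau$ is not permitted and $\xi_n\ge0$ for some $n\ge\tau$ is negligible.
\end{lemma}

\begin{proof}
(i) At the first $n\le n_-$ with $S_n-nq\ge v(n^*-n)/14$, if there is one,
\[
\xi_n+nJ\ge n^*J+(n^*-n)(\theta v/14-J)\ge L+\Delta hv/30\ge L+z^{3/8}/30 .
\]
Now use (\ref{tilt}) and Lemma \ref{L4}.

(ii) Apply (\ref{climb}) with $\gamma=3/2$ after time $\tau$, and then change measure at $\tau$. The probability is at most
\[
\widetilde\E\left[e^{-\xi_\tau-\tau J}\min\{1,e^{3\xi_\tau/2}\};\,|\xi_\tau|\ge K\right]\le e^{-L-K/2}.
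\]

(iii) If $\tau$ is not permitted, then $N(\Zb_\tau)>n^*+\Delta$. When $\Zb_\tau\in\mathcal Y$, Lemma \ref{L2} gives
\[
|\Zb_\tau-q|\ge\frac v{12}\ln\left(1+\frac\Delta{n^*}\right)\ge\frac{v\Delta}{24n^*}.
\]
When $\Zb_\tau\notin\mathcal Y$, the same bound holds because $|\Zb_\tau-q|\ge v/5$. Thus $|\xi_\tau|\ge\theta v\Delta/24\ge z^{3/8}/48$, and (ii) applies.
\end{proof}

\begin{lemma}\label{L6}
Let $m\ge n_-$ be a nonrandom integer. Let $f_z$ be functions that converge uniformly to a piecewise continuous function $f$ and satisfy $0\le f_z(x)\le K\min\{1,e^{3x/2}\}$ for a constant $K$. Then
\[
\E f_z(\xi_m)=\omega_m\left(\int_{-\infty}^\infty f(x)e^{-x}\,dx+o(1)\right),
\]
where $\omega_m\le(1+o(1))e^{L-mJ}Q(z)\le(1+o(1))Q(z)$. If $mJ-L$ is bounded, then $\omega_m\sim e^{L-mJ}Q(z)$.
\end{lemma}

\begin{proof}
Under the tilted law, $\xi_m$ has variance $w^2=m\theta^2\psi''(\theta)=(1+O(h))\,2mJ$. Put $\omega_m=e^{-mJ}/(\sqrt{2\pi}\,w)$. The claims about $\omega_m$ follow because $mJ\ge L-o(1)$ by (\ref{J}).

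Let $\nu$ be $\sqrt{2\pi}\,w$ times the tilted distribution of $\xi_m$. The change of measure gives
\[
\E f_z(\xi_m)=\omega_m\int f_z(x)e^{-x}\,\nu(dx).
\]
The Berry--Esseen error for $\xi_m$ under the tilted law is $O(\theta/w)$. Hence $\nu(A)\le|A|+O(\theta)$ for every interval $A$. Also $\nu(A)\to|A|$ for every fixed bounded interval, since $w\to\infty$. The second fact gives convergence of the integral over any bounded interval. The first controls the tails, because the integrand is at most $Ke^{-|x|/2}$.
\end{proof}

For $a>0$, put $p_u(a)=Q(a/u+u)$ if $0<u<\infty$, and $p_0(a)=p_\infty(a)=0$. For each $\eta>0$, this function is continuous in $u\in[0,\infty]$, uniformly in $a\ge\eta$. Also $\max_up_u(a)=Q(2\sqrt a)$. With $G$ standard normal, Fubini's theorem gives
\begin{align}
1+\int_0^\infty e^ap_u(a)\,da&=\E e^{\max\{0,\,uG-u^2\}}=H(u),\label{int1}\\
1+\int_0^\infty e^aQ(2\sqrt a)\,da&=1+\E\big[e^{G^2/4}-1;\,G>0\big]=\frac{1+\sqrt2}2 .\label{int2}
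\end{align}
The outer terms of (\ref{int1}) also agree at $u=\infty$.

\begin{lemma}\label{L7}
Fix $\eta>0$.

{\rm(i)} $\Pr\{\xi_n\ge0\text{ for some }n\ge n_-\}\le(2+o(1))Q(z)$.

{\rm(ii)} The event that $\xi_n\ge0$ for some $n\in[n_-,n_+]$ while $\xi_{n_+}<-\eta$ is negligible.

{\rm(iii)} $\Pr\{\xi_k\ge a\}-p_{\theta\sigma\sqrt k}(a)\to0$, uniformly in $k\ge0$ and $a\ge\eta$.
\end{lemma}

\begin{proof}
(i) Let $\frac32\le\gamma<2$. By (\ref{climb}), the probability is at most $\E\min\{1,e^{\gamma\xi_{n_-}}\}$. By Lemma \ref{L6}, this is at most $(1+\frac1{\gamma-1}+o(1))Q(z)$. Let $\gamma\to2$.

For the other parts, note that with $u=\theta\sigma\sqrt k$, the variable $\xi_k$ has variance $u^2$ and mean $-(1+O(h))u^2$.

(ii) For $k\le n_+-n_-$ we have $u^2=O(h^{1/2})$. By Chebyshev's inequality, $\Pr\{\xi_k<-\eta\}\to0$ uniformly in such $k$. Apply the Markov property at the first $n\ge n_-$ with $\xi_n\ge0$, and use (i).

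(iii) By Chebyshev's inequality, both terms are at most $\min\{u^2/\eta^2,4/u^2\}$. For $u$ in a compact subset of $(0,\infty)$, the Berry--Esseen inequality applies with error $O(\theta/u)\to0$.
\end{proof}

\section{Proofs of Theorems \ref{T2}, \ref{T4} and \ref{T5}}

\subsection{Upper Bounds}

Let $\mathcal U=\{\Zb_\n\ge q\}$. By symmetry it suffices to show that $\Pr(\mathcal U)\le(\kappa+o(1))Q(z)$, where $\kappa$ is the asserted limit. By Appendix \ref{loc}, we may assume (\ref{small}) and $\sigma^2>v/2$. By Lemma \ref{L5}(i), we may ignore the event $\mathcal U\cap\{\n\le n_-\}$.

\medskip\noindent\emph{The class $\cS_{\rm all}$.} The bound is Lemma \ref{L7}(i).

\medskip\noindent\emph{The class $\cS_\rho$.} Let $m$ be the first $n_\ell\ge n_-$. Lemma \ref{L6} gives $\Pr\{\xi_m\ge0\}\le(1+o(1))Q(z)$. By (\ref{after}), the later stages together contribute at most $e^{-(1+\rho)n_-J}$, which is negligible.

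\medskip\noindent\emph{The classes $\cS_{\rm pre}$ and $\cS_{\rm ad}$.} Let $\tau$ be the first $n_\ell\ge n_+$. It is determined by $Z_1,\ldots,Z_{n_+}$. If $\n>\tau$, then $\tau$ is not permitted, so $\mathcal U\cap\{\n>\tau\}$ is negligible by Lemma \ref{L5}(iii). If $\n<\tau$, then $\n<n_+$, and Lemma \ref{L7}(ii) applies. Hence, for each fixed $\eta>0$,
\begin{equation}\label{two}
\Pr(\mathcal U)\le\Pr\{\xi_{n_+}\ge-\eta\ \text{ or }\ \xi_\tau\ge0\}+o(Q(z)).
\end{equation}
This is the reduction to two stages.

For $\cS_{\rm pre}$, the number $k=\tau-n_+$ is nonrandom. Pass to a subsequence along which $\theta\sigma\sqrt k\to u\in[0,\infty]$. The probability on the right of (\ref{two}) is $\E f_z(\xi_{n_+})$, where $f_z(x)=1$ for $x\ge-\eta$ and $f_z(x)=\Pr\{\xi_k\ge-x\}$ for $x<-\eta$. By (\ref{climb}) and Lemma \ref{L7}(iii), Lemma \ref{L6} applies and gives
\[
\limsup\frac{\Pr(\mathcal U)}{Q(z)}\le e^\eta+\int_\eta^\infty e^ap_u(a)\,da .
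\]
Letting $\eta\to0$ and using (\ref{int1}), we obtain
\begin{equation}\label{Hu}
\limsup\frac{\Pr(\mathcal U)}{Q(z)}\le H(u),\qquad u^2=\lim\,(\tau-n_+)\theta^2\sigma^2 .
\end{equation}
This is at most $H(\sqrt{2/\pi})$.

For $\cS_{\rm ad}$, condition on $Z_1,\ldots,Z_{n_+}$, and replace $\Pr\{\xi_k\ge-x\}$ in the definition of $f_z$ by its supremum over $k$. The points $\theta\sigma\sqrt k$ have mesh tending to zero, so this supremum converges to $Q(2\sqrt{-x})$ uniformly on $x<-\eta$. The same argument and (\ref{int2}) give the bound $(1+\sqrt2)/2$.

\subsection{Lower Bounds}

Take a fair coin and an absolute or relative margin. We first fix $z$ and let $d=r(\frac12)\to0$. Put $n_0=z^2/(4d^2)$. By Donsker's theorem, $(2S_n-n)/\sqrt{n_0}$, as a function of $t=n/n_0$, converges on bounded intervals to a standard Brownian motion $B_t$. The error condition becomes $|B_t|\ge zt$.

Fix $\eta\in(0,\frac12)$. By Lemma \ref{L2}, $N(\Zb_n)/n_0\to1$ in probability, uniformly over $n\ge n_0/4$. Thus, with probability tending to one, $\lfloor(1-\eta)n_0\rfloor$ is not permitted and every $n\ge(1+\eta)n_0$ is permitted. We bound each limiting error probability from below by the probability of an open set of Brownian paths.

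\medskip\noindent\emph{The class $\cS_\rho$.} Take $n_1=\lceil(1+\eta)n_0\rceil$ and $n_{\ell+1}=\lceil(1+\rho)n_\ell\rceil$. The error probability tends to $2Q(z\sqrt{1+\eta})$. Letting $\eta\to0$ gives $W\ge2Q(z)$. This completes the proof of Theorem \ref{T4}.

\medskip\noindent\emph{The class $\cS_{\rm pre}$.} Take the absolute margin $\ep=d$. With $\alpha=|y-\frac12|/\ep$, formula (\ref{Nabs}) reads
\[
N(y)=n_0-z^2\left(\alpha-\tfrac23\right)^2 .
\]
Let $\ep\to0$ through values for which $n_1=n_0-z^2/9$ is an integer. Then $n_1$ is permitted exactly when $\alpha\ge1$ or $\alpha\le\frac13$ at $y=\Zb_{n_1}$. Put $u=\sqrt{2/\pi}$, $t=1+u^2/z^2$ and $n_2=\lceil tn_0\rceil$. The size $n_2$ is always permitted. For this two-stage scheme, the limiting error probability is at least
\[
2Q(z)+2\Pr\{z/3<B_1<z,\ B_t>zt\}
=2Q(z)+\frac{2\varphi(z)}z\int_0^{2z^2/3}e^{a-a^2/(2z^2)}p_u(a)\,da,
\]
where we substituted $B_1=z-a/z$. Divide by $2Q(z)$ and let $z\to\infty$. By monotone convergence and (\ref{int1}), the ratio tends to $H(u)$. This completes the proof of Theorem \ref{T2}.

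\medskip\noindent\emph{The class $\cS_{\rm ad}$.} Take $n_1=\lfloor(1-\eta)n_0\rfloor$. With $b=(2S_{n_1}-n_1)/\sqrt{n_0}$, take
\[
n_2=\big\lceil\big(1+\eta+\max\{0,1-|b|/z\}\big)n_0\big\rceil,
\]
and use every integer after $n_2$. Let $d\to0$ and then $\eta\to0$. By continuity of Brownian paths and Fatou's lemma, $W\ge\Pr\{|B_t|>zt\}$, where $t=1+\max\{0,1-|B_1|/z\}$. If $|B_1|=z-a/z$ with $0<a<z^2$, the conditional probability of this event is at least $Q(2\sqrt a)$. Hence
\[
W\ge2Q(z)+\frac{2\varphi(z)}z\int_0^{z^2}e^{a-a^2/(2z^2)}Q(2\sqrt a)\,da .
\]
Now let $z\to\infty$ and use (\ref{int2}).

\medskip\noindent\emph{The class $\cS_{\rm all}$.} Stop at the first permitted $n\in[(1+\eta)n_0,n_0/\eta]$ at which the estimate is in error. If there is none, stop at the next permitted size. Let $d\to0$ and then $\eta\to0$. Time inversion and the reflection principle give
\[
W\ge\Pr\Big\{\sup_{t\ge1}|B_t|/t>z\Big\}=\Pr\Big\{\sup_{t\le1}|B_t|>z\Big\}\ge4Q(z)-4Q(3z).
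\]
This completes the proof of Theorem \ref{T5}.

\section{Proof of Theorem \ref{T3}}

Here $r(x)=\ep x$, so $d=\ep\mu$ and $h=\ep/(1-\mu)\ge\ep$. The function $N$ in (\ref{Nrel}) is strictly decreasing and convex, and $n^*I(q,\mu)=L$. Put $q'=\mu-d$ and $n'=N(q')$. The number $n'$ is the mirror image of $n^*$. Let $J'\ge I(q',\mu)$ be the mirror image of $J$. For small $h$, direct computation gives
\begin{align}
\frac{n'}{n^*}&=1+\frac{2\ep}{(1-\ep)(1-\mu-\mu\ep/3)}=1+2h+O(h^2),\label{r1}\\
\frac{I(q',\mu)}{I(q,\mu)}&=\frac{V(\mu+d/3)}{V(\mu-d/3)}=1+\frac23(1-2\mu)h+O(h^2).\label{r2}
\end{align}
Let $\mathcal U=\{\Zb_\n\ge q\}$ and $\mathcal U'=\{\Zb_\n\le q'\}$.

\subsection{Upper Bound}

As before, we may assume (\ref{small}) and $\sigma^2>v/2$. If $\sigma^2/v$ stays below a constant less than one, then both errors are negligible by (\ref{J}), (\ref{after}) and Lemma \ref{L5}(i). So we may assume $\sigma^2/v\to1$, which gives $n^*\theta^2\sigma^2\sim z^2$.

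Let $\tau'$ be the first $n_\ell\ge n'$. Since $N$ is strictly decreasing, a stop before $\tau'$ has $\Zb_\n>q'$, and $\n>\tau'$ implies $\Zb_{\tau'}<q'$. Thus $\mathcal U'\subseteq\{\Zb_{\tau'}\le q'\}$.

Write $\tau'=(1+t)n^*$. By (\ref{r1}), $h\le(\frac12+o(1))t$. By (\ref{r2}),
\[
\tau'J'\ge L(1+t)\left(1-\tfrac23h-O(h^2)\right)\ge L+\left(\tfrac13-o(1)\right)tz^2 .
\]
The mirror image of Lemma \ref{L6} therefore gives
\begin{equation}\label{low}
\Pr(\mathcal U')\le(1+o(1))\,e^{-(1/3-o(1))tz^2}Q(z).
\end{equation}
Passing to a subsequence, we are in one of two cases.

Case (i): $\tau'\ge n_+$. Then the stage $\tau$ in (\ref{Hu}) is at most $\tau'$, so $u^2\le\liminf tz^2$. By (\ref{Hu}) and (\ref{low}),
\[
\limsup\frac{\Pr(\mathcal U)+\Pr(\mathcal U')}{Q(z)}\le H(u)+e^{-u^2/3}.
\]

Case (ii): $\tau'<n_+$. On $\{\n>\tau'\}$ we have $\xi_{\tau'}\le-2\theta d\tau'\le-z^2$. So $\mathcal U\cap\{\n>\tau'\}$ is negligible by Lemma \ref{L5}(ii). By Lemmas \ref{L5}(i) and \ref{L7}(ii), the rest of $\mathcal U$ lies in $\{\xi_{n_+}\ge-\eta\}$, apart from a negligible event. Lemma \ref{L6}, with $\eta\to0$, gives $\Pr(\mathcal U)\le(1+o(1))Q(z)$. Together with (\ref{low}), the upper limit is at most $2$, which is the value of $H(u)+e^{-u^2/3}$ at $u=0$.

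\subsection{Lower Bound}

Fix $\mu\in(0,1)$, $u>0$ and $\eta>0$. Let $Z$ be Bernoulli with mean $\mu$, and choose $\ep$ so that $h=u^2/(2z^2)$. The assumptions of Appendix \ref{loc} hold, with $\sigma^2=v$, $J=D(q,\mu)$ and $J'=D(q',\mu)$. Take
\[
n_1=\lceil n^*\rceil,\qquad n_2=\lceil n'+\Delta\rceil,
\]
and use every integer after $n_2$. Since $Lh=u^2/4$ and $Lh^2\to0$, Lemma \ref{L1}, (\ref{r1}) and (\ref{r2}) give
\[
n_1J=L+o(1),\qquad(n_2-n_1)\theta^2\sigma^2\to u^2,\qquad n_2J'=L+\frac{(2-\mu)u^2}3+o(1).
\]

If $\xi_{n_1}\ge0$, the scheme stops at $n_1$. If $\xi_{n_1}<-\eta$, it does not. Indeed, the slope of $N$ at $q$ is $-(1+O(h))n^*/v$, so convexity gives
\[
N(\Zb_{n_1})\ge n^*+(1-o(1))\frac\eta{\theta v}>n_1 .
\]
Hence $\mathcal U$ contains $\{\xi_{n_1}\ge0\}\cup\{\xi_{n_1}<-\eta,\ \xi_{n_2}\ge0\}$. By Lemmas \ref{L6} and \ref{L7}(iii),
\[
\liminf\frac{\Pr(\mathcal U)}{Q(z)}\ge1+\int_\eta^\infty e^ap_u(a)\,da .
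\]

By the mirror image of Lemma \ref{L6}, the event $A=\{\Zb_{n_2}\le q'\}$ has probability
\[
\big(e^{-(2-\mu)u^2/3}+o(1)\big)Q(z).
\]
The event $A\cap\{\n>n_2\}$ is negligible by the mirror image of Lemma \ref{L5}(iii). On $A\cap\{\n=n_1\}$ we have $\xi_{n_1}\ge-\eta$ and $\xi_{n_2}-\xi_{n_1}\le\eta-z^2$. These two events are independent. The first has probability $O(Q(z))$, and the second has probability $o(1)$ by Chebyshev's inequality. So $A$ is contained in $\mathcal U'$, apart from a negligible event.

Adding the two errors and letting $\eta\to0$, we obtain
\[
\liminf_{L\to\infty}\frac{W(L;\cR_{\rm rel},\cS_{\rm pre})}{Q(z)}\ge H(u)+e^{-(2-\mu)u^2/3}.
\]
Let $\mu\to1$ and maximize over $u$. This completes the proof of Theorem \ref{T3}.

\section{Proofs of Theorems \ref{T6} and \ref{T7}}

\begin{proof}[Proof of Theorem \ref{T6}]
With $e^{-L}=\zeta\delta$, Theorems \ref{T2}--\ref{T5} say that
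\begin{equation}\label{Wz}
W=(\kappa+o(1))\frac{\zeta\delta}{\sqrt{\pi L}}\qquad(L\to\infty).
\end{equation}
For fixed $\eta\in(0,1)$ and $\zeta=(1-\eta)\kappa^{-1}\sqrt{\pi\ln(1/\delta)}$, we have $L\sim\ln(1/\delta)$, so $W\le\delta$ for small $\delta$.

Conversely, suppose that $\zeta\ge1$ and $W\le\delta$. Each class contains some $\cS_\rho$, so $2Q(z)\le\delta$ by Theorem \ref{T4}. Thus $\frac12z_\delta^2\le L\le\ln(1/\delta)$, and (\ref{Wz}) gives $\zeta\le(1+o(1))\kappa^{-1}\sqrt{\pi\ln(1/\delta)}$. The last statement of the theorem follows from $\delta\sim e^{-z_\delta^2/2}/\sqrt{\pi\ln(1/\delta)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T7}]
(i) If $|y-x|\ge r(x)$, the triangle inequality gives $|y-x|\ge\frac12\ep_r|y-\frac12|$. Hence $\Lambda(y)\ge\frac12\ep_r^2(y-\frac12)^2$. So $\n\le\tau$, where $\tau$ is the first $n$ with $n\ep_r^2(\Zb_n-\frac12)^2\ge2L$. This time does not depend on $\ep_a$, and it is almost surely finite by the law of the iterated logarithm.

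Fix $K$. As $\ep_a\to0$, we have $\Lambda(\frac12)\le I(\frac12,\frac12+\ep_a)\to0$. So for small $\ep_a$, no $n\le K$ with $\Zb_n=\frac12$ is permitted. On $\{\tau\le K\}$ we then have $|\Zb_\n-\frac12|\ge1/(2K)\ge\ep_a$, which is an error. Let $K\to\infty$.

(ii) The modified rule permits $n$ when $n\ge Lg(\Zb_n)$, where
\[
g(y)=\frac2{\ep^2}\left[\frac14-\left(\left|y-\frac12\right|-\vartheta\ep\right)^2\right].
\]
If $\vartheta<\frac23$, take $y=\frac14$. By Lemma \ref{L1},
\[
g(y)D(y,y+\ep)=\frac{V(\frac14+\vartheta\ep)}{V(\frac14+\frac23\ep)}\,(1+O(\ep^2)).
\]
If $\vartheta>1/\sqrt2$, take $y=\frac12$. Then $D(y,y+\ep)=-\frac12\ln(1-4\ep^2)$, so
\[
g(y)D(y,y+\ep)=(1-4\vartheta^2\ep^2)(1+2\ep^2+O(\ep^4)).
\]
In either case we can fix small $\ep,\eta>0$ and $c<1$ such that $0<(1+\eta)g(y)D(y,y+\ep)<c$.

Let $Z$ be Bernoulli with mean $y+\ep$. Take $n_1=\lceil(1+\eta)g(y)L\rceil$ and any $n_2>\max\{n_1,L/(2\ep^2)\}$, and put $k=\lfloor n_1y\rfloor$. For large $L$, the event $S_{n_1}=k$ makes the scheme stop at the first stage with an error. Its probability is at least $e^{-n_1D(k/n_1,\,y+\ep)}/(n_1+1)$, which exceeds $e^{-cL}$ for large $L$.
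\end{proof}

\end{document}
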